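\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\clip}{clip}

\title{Shaping the Step Responses of Uncertain Linear Plants\\ with a Single Filtered Projection-based Integrator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection-based integrators are known, from examples, to avoid overshoot that no linear error-feedback controller can avoid. This paper determines how far that advantage extends for one filtered hybrid integrator-gain system (FHIGS) in a unity feedback loop. We consider a compact set of strictly proper single-input single-output linear plants that are stabilized, with zero steady-state step error, by a common strictly proper linear controller. Suppose that the plants have no imaginary zeros, and prescribe for each of them a continuous step response from $0$ to $1$, depending continuously on the plant. We prove that one FHIGS controller approximates all these responses uniformly, to any accuracy, if and only if each satisfies the constraints imposed by the right half-plane zeros of its own plant. These constraints bind even open-loop control of a known plant. A second design, with filters of fixed order, removes overshoot exactly for the whole set. All loops are exponentially input-to-state stable. The sector may be arbitrarily narrow, in which case the loops are incrementally stable and the describing function is arbitrarily close to that of the linear controller. The price is high-frequency gain: we give no accuracy-independent bound on the amplification of non-smooth noise or, in the first design, on the filter orders.
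\end{abstract}

\section{Introduction}
Fast settling without overshoot is a central requirement in motion control. With linear time-invariant (LTI) error feedback it is often out of reach. The error $e$ in response to a unit step satisfies
\begin{equation}\label{eq:limits}
\int_0^\infty \mathrm e^{-pt}e(t)\,dt=0,\qquad \int_0^\infty \mathrm e^{-zt}e(t)\,dt=\frac1z
\end{equation}
at every pole $p$ and zero $z$ of the plant in the open right half-plane \cite{Seron}. A real unstable pole therefore forces overshoot, which can be very large if a zero lies nearby. Such limitations are a main reason for using nonlinear integrators.

One of these is the hybrid integrator-gain system (HIGS), whose state is confined to a sector by projection \cite{Deenen}. Overshoot limitations have been overcome with reset control \cite{Beker,Zhao}, variable-gain control \cite{Hunnekens}, and HIGS \cite{Remedy,Dinther}. To our knowledge, these results treat particular plants or special classes, and do not identify the attainable responses. General results use other resources: a separate measurement of the reference allows a non-overshooting LTI design \cite{Darbha}, and periodic controllers give nearly optimal quadratic performance for each plant in a compact set \cite{Miller}.

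Chu, van den Eijnden, Heertjes, and Heemels \cite{Chu} introduced filtered HIGS (FHIGS), in which a filter $F_1$ drives the integrator and a different filter $F_2$ defines the sector. They computed its describing function and simulated an unstable plant that settles without overshoot, slightly faster than with HIGS. This raises the question of what the separate filters can ultimately achieve, and which step response limitations survive.

We answer this question for the loop of \cite[Fig.~2]{Chu}, without adding any element or signal path. Throughout, a compact set of plants and a common stabilizing LTI controller are given. The contributions are the following.
\begin{enumerate}[(i)]
\item For piecewise smooth signals with well-separated breakpoints, one FHIGS can add to the LTI controller, to any accuracy, any continuous scale-invariant feedforward action of finite duration that is determined by the derivative jumps at a breakpoint (Theorem~\ref{th:main}).
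\item With zero steady-state error and no imaginary plant zeros, we characterize the closure of the attainable families of step responses (Theorem~\ref{th:step}). Neither the unstable poles nor the uncertainty impose a constraint. Some of these families cannot be approached by LTI control even with two degrees of freedom.
\item With zero steady-state error, filters $F_1$ and $F_2$ of orders four and three remove overshoot exactly for all plants in the set (Theorem~\ref{th:low}).
\item These results hold for arbitrarily narrow sectors. The loop is then incrementally stable, and its describing function has almost no phase advantage.
\end{enumerate}

Several ideas in the proofs have precedents. Sharing one nonlinearity over time comes from delay-based neural computing \cite{Appeltant,Stelzer}, where an external mask or modulation provides the timing. Here the breakpoint generates the timing through LTI filters. Small functions with prescribed derivatives are familiar from Lusin-type theorems \cite{Alberti}, and our density lemma adapts an argument of Cybenko \cite{Cybenko}. The comparison estimate is of the kind known for hysteresis operators \cite{KP}. A small-gain approach to incremental stability of HIGS appears in \cite{SmallGain}.

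Section~\ref{sec:model} describes the loop and Section~\ref{sec:stab} treats its stability. The approximation theorem is proved in Section~\ref{sec:main} and applied to step responses in Section~\ref{sec:step}. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

\section{Projected dynamics of the FHIGS loop}\label{sec:model}
We write $\|x\|$ for the supremum norm of a signal and $\hat x$ for its Laplace transform. Filters are real rational and minimally realized. For a stable proper filter, $\|F\|_1$ is the total variation of its impulse response measure, which is its gain in the supremum norm. Let $I(b)=[\min(0,b),\max(0,b)]$, and let $\clip(a,b)$ be the point of $I(b)$ closest to $a$. This function is $1$-Lipschitz in each argument, and
\begin{equation}\label{eq:clip}
|\clip(a,b)|\le\min(|a|,|b|),\qquad \clip(\lambda a,\lambda b)=\lambda\clip(a,b)\quad(\lambda\in\R).
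\end{equation}

\subsection{System description}
The plant and the error are
\[
\dot x_p=A_px_p+B_p(u+d),\qquad y=C_px_p,\qquad e=r-y,
\]
with scalar $u$ and $y$. The reference $r$ and the disturbance $d$ are measurable and locally bounded. Sensor noise can be included in $r$. The triple $(A_p,B_p,C_p)$ belongs to a compact set $\cP$ of realizations of one dimension. Their transfer functions $G$ are nonzero and pairwise distinct, and we identify a plant with its transfer function.

\begin{assumption}\label{as:C}
A strictly proper LTI controller $C\ne0$ internally stabilizes every $G\in\cP$.
\end{assumption}

This assumption is in force throughout. Put
\[
S=\frac1{1+GC},\qquad T=1-S,\qquad \gamma=\max_{G\in\cP}\|T\|_1 .
\]
By compactness, the LTI loops decay exponentially with common constants. A superscript $0$ marks their signals, for the same $r$, $d$ and initial state as in the nonlinear loop.

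Fix $\kappa\in(0,1]$. The FHIGS controller with sector $[1-\kappa,1]$ is
\begin{equation}\label{eq:fhigs}
v_1=F_1e,\quad v_2=F_2e,\quad u=F_3x_h,\qquad
\dot x_h\in\alpha(v_1-x_h)-\mathcal N_{v_2+I(-\kappa v_2)}(x_h),
\end{equation}
where $\alpha>0$ and $\mathcal N$ is the normal cone. Solutions are locally absolutely continuous, remain in the sector, and satisfy the inclusion almost everywhere. The usual HIGS sector corresponds to $\kappa=1$.

This is the model of \cite{Chu} with $k_1=1-\kappa$, $k_2=1$ and $\alpha_h=\omega_h=\alpha$. Indeed, at almost every time at which $x_h$ lies on an edge of the sector, it has the velocity of that edge. The normal cone term is then the smallest correction that keeps it in the sector.

\subsection{Motivation of the filter choice}
Let $F_2$ be stable and strictly proper, with $C/F_2$ proper. Suppose that its zeros in the closed right half-plane are zeros of $C$, counting multiplicity. For a stable proper $\Psi$, choose
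\begin{equation}\label{eq:template}
F_1=\Big(1+\frac s\alpha+\Psi\Big)F_2,\qquad F_3=\frac C{F_2}.
\end{equation}
Consider the deviation $\xi=x_h-v_2$. Setting $\xi=0$ gives the LTI loop, with additional stable modes. Substitution in \eqref{eq:fhigs} yields
\begin{equation}\label{eq:xi}
\dot\xi\in\alpha(a-\xi)-\mathcal N_{I(b)}(\xi),
\end{equation}
with $a=v_1-v_2-\dot v_2/\alpha$ and $b=-\kappa v_2$. If the controller starts at rest, then
\begin{equation}\label{eq:loop}
a=\Psi v_2,\qquad v_2=F_2e^0-T\xi,\qquad y=y^0+\frac T{F_2}\xi .
\end{equation}
Other initial controller states add exponentially decaying terms that are linear in those states.

Two features of \eqref{eq:loop} drive the paper. First, $F_2$ cancels from the feedback path around $\xi$, although it affects both the excitation and the output. Second, because $F_1$ is separate from $F_2$, the filter $\Psi$ is free.

\section{Incremental stability of closed-loop FHIGS}\label{sec:stab}
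\begin{lemma}\label{lem:comp}
For locally bounded measurable $a$, locally absolutely continuous $b$, and $\xi(0)\in I(b(0))$, the inclusion \eqref{eq:xi} has a unique solution. The differences between two solutions and between their inputs satisfy
\begin{equation}\label{eq:comp}
|\Delta\xi(t)|\le \mathrm e^{-\alpha t}|\Delta\xi(0)|+\sup_{0\le\theta\le t}\mathrm e^{-\alpha(t-\theta)}|\Delta b(\theta)|+\alpha\int_0^t\mathrm e^{-\alpha(t-\theta)}|\Delta a(\theta)|\,d\theta .
\end{equation}
In particular, for every $b$,
\begin{equation}\label{eq:abound}
|\xi(t)|\le \mathrm e^{-\alpha t}|\xi(0)|+\alpha\int_0^t\mathrm e^{-\alpha(t-\theta)}|a(\theta)|\,d\theta .
\end{equation}
If $a(0)=b(0)=0$ and $a,b$ have Lipschitz constants $L_a,L_b$, then
\begin{equation}\label{eq:static}
\|\xi-\clip(a,b)\|\le (L_a+L_b)/\alpha .
\end{equation}
\end{lemma}

The proof is given in the appendix.

We call the loop, with full state $x$, \emph{exponentially input-to-state stable} (ISS) if there are $K,\lambda>0$ such that
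\[
|x(t)|\le K\big(\mathrm e^{-\lambda t}|x(0)|+\|r\|+\|d\|\big)
\]
for all solutions. We call it \emph{incrementally exponentially ISS} if the same estimate holds for the differences between any two solutions and their inputs.

\begin{lemma}\label{lem:stab}
With the filters \eqref{eq:template}, the loop has unique solutions on $[0,\infty)$. For every $\alpha>0$, it is exponentially ISS if $\|\Psi T\|_1<1$. It is incrementally exponentially ISS if $\|\Psi T\|_1+\kappa\|T\|_1<1$.
\end{lemma}

\begin{proof}
We have $a=a^0-\Psi T\xi$ and $b=b^0+\kappa T\xi$, where $a^0,b^0$ are outputs of an exponentially stable LTI system driven by $r$ and $d$. Since $T$ is strictly proper, \eqref{eq:comp} makes the loop map on continuous functions $\xi$ a contraction on intervals of a fixed small length. This gives existence and uniqueness.

For $0<\lambda<\alpha$, put $|x|_t=\sup_{0\le\theta\le t}\mathrm e^{-\lambda(t-\theta)}|x(\theta)|$. By \eqref{eq:comp},
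\[
|\Delta\xi|_t\le \mathrm e^{-\lambda t}|\Delta\xi(0)|+|\Delta b|_t+\frac\alpha{\alpha-\lambda}|\Delta a|_t .
\]
A stable filter $F$ has a gain bound in these norms that tends to $\|F\|_1$ as $\lambda\downarrow0$. Under the second condition and for small $\lambda$, the terms containing $\Delta\xi$ can therefore be absorbed on the left. Thus $|\Delta\xi|_t$ satisfies the required estimate. So do the other states, which form a stable LTI system with inputs $r,d,\xi$. The first claim follows in the same way from \eqref{eq:abound}.
\end{proof}

\section{Transient shaping with FHIGS}\label{sec:main}
\subsection{Piecewise smooth signals}
Fix a stable coprime factorization $C=U/V$, with $V$ biproper and $U$ strictly proper. For a controller starting at rest, the signal
\[
q=Vu-Ue
\]
measures the departure from the LTI law. It acts as a feedforward input:
\begin{equation}\label{eq:q}
y=y^0+Y_Gq,\qquad u=u^0+\frac1{V+GU}\,q,\qquad Y_G:=\frac G{V+GU}.
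\end{equation}
Both filters are stable and depend continuously on $G$ in $\|\cdot\|_1$.

For $m\ge1$ and $\tau>0$, let $\mathcal F_{m,\tau}$ consist of the continuous functions $f:\R\to\R$ with the following properties. They vanish for $t\le0$. They are $m+2$ times continuously differentiable outside finitely or infinitely many breakpoints $t_k\ge0$, with $t_{k+1}-t_k\ge\tau$. Finally,
\[
\|f\|_{\mathcal F}:=\max_{0\le j\le m+2}\ \sup_{t\notin\{t_k\}}|f^{(j)}(t)|<\infty .
\]
Let $J_k\in\R^m$ be the vector of the jumps of $f',\dots,f^{(m)}$ at $t_k$.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:C} hold. Let $Q:\R\times\R^m\to\R$ be continuous, vanish for $t\notin(0,\tau)$, and satisfy $Q(t,\lambda J)=\lambda Q(t,J)$ for all $\lambda\in\R$. For every $\kappa\in(0,1]$ and $\varepsilon>0$, there is a controller \eqref{eq:fhigs}, \eqref{eq:template} with the following properties for every $G\in\cP$.
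\begin{enumerate}[(a)]
\item The loop is exponentially ISS. It is incrementally exponentially ISS if $\kappa\gamma<1$.
\item If the controller starts at rest and $r$, $d$, $x_p(0)$ are such that $f:=Ue^0\in\mathcal F_{m,\tau}$, then
\[
\sup_{t\ge0}\Big|q(t)-\sum_kQ(t-t_k,J_k)\Big|\le\varepsilon\|f\|_{\mathcal F}.
\]
\end{enumerate}
\end{theorem}

Scale invariance of $Q$ is necessary, since real multiples of solutions of \eqref{eq:fhigs} are solutions. The next lemma, proved in the appendix, supplies the building blocks.

\begin{lemma}\label{lem:dense}
The functions $J\mapsto\clip(\ell_1(J),\ell_2(J))$, with linear forms $\ell_1,\ell_2$, span a dense subspace of the odd continuous functions on the unit sphere of $\R^m$.
\end{lemma}

\subsection{Filter construction}
A lead filter turns each breakpoint into derivatives of an impulse, with coefficients that encode $J_k$. A filter with impulse response $\varphi$ answers these with derivatives of $\varphi$. The derivatives can be prescribed on many short intervals while $\varphi$ itself stays small. The projection then evaluates one building block on each interval, and the smallness of $\varphi$ gives stability.

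\begin{proof}[Proof of Theorem~\ref{th:main}]
If $f=0$, then $\xi=0$ and $q=0$. Otherwise we scale to $\|f\|_{\mathcal F}=1$, so that $J_k\in[-2,2]^m$.

\emph{Step 1: the target.} Lemma~\ref{lem:dense} and a partition of unity in $t$ give
\[
\tilde Q(t,J)=\sum_{i=1}^n\rho_i(t)\clip\big(\ell_{1,i}(J),\ell_{2,i}(J)\big)
\]
with $|Q-\tilde Q|\le\varepsilon/3$ on $\R\times[-2,2]^m$. The $\rho_i$ are smooth and supported in $[2\tau_0,\tau-2\tau_0]$ for some $\tau_0>0$. Put $p(t)=\sum_k\tilde Q(t-t_k,J_k)$. At most one term is nonzero at any time, so $p$ is bounded and Lipschitz uniformly in $f$. Let $N=m+2$, and fix $\sigma>0$ so small that
\begin{equation}\label{eq:L}
L=(1+\sigma s)^{-N}\quad\text{satisfies}\quad\|Lp-p\|\le\varepsilon/3 .
\end{equation}

From now on, $\eta\in(0,1/4)$ is a small parameter. The constants $K$ and those in $O(\cdot)$ may depend on all choices made so far. They do not depend on $\eta$, $f$, $G$ or $t$.

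\emph{Step 2: the breakpoints.} Let $D$ be the distributional derivative and $\delta_t$ the unit impulse at $t$. As $f$ is continuous,
\begin{equation}\label{eq:dist}
(1+\sigma D)^Nf=f_0+\sum_k\sum_{j=0}^mc_{kj}D^j\delta_{t_k},\qquad \|f_0\|\le K,\quad |c_{kj}|\le K .
\end{equation}
Explicitly, with $J_{k,l}$ the jump of $f^{(l)}$ at $t_k$,
\[
c_{kj}=\sum_{l=1}^{m+1-j}\binom N{j+l+1}\sigma^{j+l+1}J_{k,l}.
\]
Thus $c_{kj}=c_j(J_k)$ for $1\le j\le m$, where the linear forms $c_1,\dots,c_m$ are triangular with nonzero diagonal. They are therefore a basis of the linear forms on $\R^m$.

\emph{Step 3: two small kernels.} For $l\ge1$, let $\theta_l=l\eta^2$, and let $i(l)\in\{1,\dots,n\}$ be congruent to $l$ modulo $n$. By Step 2, there are polynomials $P_{1,l},P_{2,l}$ of degree at most $m$, with zero constant term, such that
\[
\sum_{j=1}^mc_j(J)P_{\nu,l}^{(j)}(0)=\frac n\eta\,\rho_{i(l)}(\theta_l)\,\ell_{\nu,i(l)}(J)\qquad(J\in\R^m,\ \nu=1,2).
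\]
Their coefficients are $O(1/\eta)$. Take smooth cutoffs $\chi_1,\chi_2$ with values in $[0,1]$ and
\[
\chi_1(x)=\begin{cases}1,&|x|\le\eta,\\0,&|x|\ge2\eta,\end{cases}\qquad
\chi_2(x)=\begin{cases}1,&|x|\le\eta/2,\\0,&|x|\ge\eta/2+\eta^2.\end{cases}
\]
Note that $\chi_1=1$ on the support of $\chi_2$. Summing over the $l$ with $\theta_l\in[2\tau_0,\tau-2\tau_0]$, define
\[
\varphi_1(t)=\sum_l\chi_1\Big(\frac{t-\theta_l}{\eta^2}\Big)P_{1,l}(t-\theta_l),\qquad
\varphi_2(t)=-\frac1\kappa\sum_l\chi_2\Big(\frac{t-\theta_l}{\eta^2}\Big)P_{2,l}(t-\theta_l).
\]
The terms are supported in the disjoint cells $|t-\theta_l|\le2\eta^3$, which lie in $[\tau_0,\tau-\tau_0]$ for small $\eta$. Since the polynomials vanish at zero, $\|\varphi_\nu\|=O(\eta^2)$.

Let $\mathcal A$ be the union of the translates of these cells by the $t_k$. It meets each unit interval in measure $O(\eta)$. Define
\[
\bar a(t)=\sum_{k,j}c_{kj}\varphi_1^{(j)}(t-t_k),\qquad
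\bar b(t)=-\kappa\sum_{k,j}c_{kj}\varphi_2^{(j)}(t-t_k),\qquad
\bar\xi=\clip(\bar a,\bar b).
\]
All three vanish outside $\mathcal A$. Consider $t=t_k+\theta_l+\eta^2x$ in a cell, and write $i=i(l)$. By \eqref{eq:clip}, there are three cases.
\begin{itemize}
\item If $|x|\le\eta/2$, both cutoffs equal one, and
\[
\bar\xi(t)=\frac n\eta\,\rho_i(\theta_l)\clip\big(\ell_{1,i}(J_k),\ell_{2,i}(J_k)\big)+O(\eta^2).
\]
\item If $\eta/2<|x|<\eta/2+\eta^2$, then $\chi_1=1$, so $|\bar\xi(t)|\le|\bar a(t)|=O(1/\eta)$.
\item Otherwise $\bar b(t)=0$, so $\bar\xi(t)=0$.
\end{itemize}
The large derivatives of the cutoffs thus never reach $\bar\xi$. The integral of $\bar\xi$ over the cell is
\[
n\eta^2\rho_i(\theta_l)\clip\big(\ell_{1,i}(J_k),\ell_{2,i}(J_k)\big)+O(\eta^3),
\]
and that of $|\bar\xi|$ is $O(\eta^2)$. For each $i$, the points $\theta_l$ with $i(l)=i$ have spacing $n\eta^2$. The impulse response of $L$, extended by zero, is Lipschitz and decays exponentially along with its derivative. Hence $L\bar\xi$ is, up to $O(\eta)$, a Riemann sum for $Lp$. With $\|x\|_*=\sup_t\int_t^{t+1}|x|$, we obtain
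\begin{equation}\label{eq:ideal}
\|\bar\xi\|\le K/\eta,\qquad\|\bar\xi\|_*\le K,\qquad\|L\bar\xi-Lp\|\le K\eta .
\end{equation}

\emph{Step 4: rational filters.} The function $\psi_\nu=(D+2)^m\varphi_\nu$ is continuous and has compact support in $(0,\infty)$. By the Weierstrass theorem, $\mathrm e^t\psi_\nu(t)$ can be approximated uniformly by a polynomial in $\mathrm e^{-t}$ that vanishes at $t=0$ and $t=\infty$. Call this approximation $\mathrm e^t\tilde\psi_\nu(t)$. Let $\Phi_\nu$ be the Laplace transform of $\tilde\psi_\nu$ divided by $(s+2)^m$.

The filter $\Phi_\nu$ is stable and rational. For $0\le j\le m$, the impulse response of $s^j\Phi_\nu$ is continuous, vanishes at zero, and differs from $\varphi_\nu^{(j)}$ by $s^j(s+2)^{-m}(\tilde\psi_\nu-\psi_\nu)$. This difference can be made arbitrarily small in the supremum norm with weight $\mathrm e^t$.

Put $L'=(1+\sigma's)^{-N}$ and $W=L'/L$. By taking the approximation accurate enough, and then $\sigma'>0$ small enough, we arrange the following for $\nu=1,2$ and $0\le j\le m$:
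\begin{enumerate}[(R1)]
\item $\|\Phi_\nu\|_1\le K\eta^2$ and $\|W^{-1}-L\|_1\le\eta^2$;
\item the impulse response of $s^jL'\Phi_\nu$ differs from $\varphi_\nu^{(j)}(t)$ by at most $\eta^2\mathrm e^{-t}$;
\item the impulse response of $s^jL'$ has modulus at most $\mathrm e^{-t}$ for $t\ge\tau_0$.
\end{enumerate}
Here we used that $L'$ is an approximate identity and that
$W^{-1}=\big(\frac{\sigma'}{\sigma}+\frac{1-\sigma'/\sigma}{1+\sigma s}\big)^N$. In \eqref{eq:template}, take
\[
H=(1+\Phi_2)W,\qquad F_2=HU,\qquad\Psi=\frac{\Phi_1}{1+\Phi_2}.
\]
For small $\eta$, both $H$ and $H^{-1}$ are stable and proper. So $F_2$ is admissible, $F_3=(VH)^{-1}$, and $\|\Psi T\|_1=O(\eta^2)$. Lemma~\ref{lem:stab} proves (a), for every $\alpha$. Moreover,
\begin{equation}\label{eq:abq}
a=\Phi_1Wf-\Psi T\xi,\qquad b=-\kappa\big(Wf+\Phi_2Wf-T\xi\big),\qquad q=H^{-1}\xi .
\end{equation}

\emph{Step 5: closing the loop.} Let $\eta$ be so small that $\|\Psi T\|_1\le1/2$. Applying \eqref{eq:abound} on finite intervals gives $\|\xi\|\le2\|\Phi_1W\|_1$. Since $f$ is Lipschitz and $T$ is strictly proper, $a$ and $b$ are Lipschitz, with constants independent of $\alpha$, $f$ and $G$. By \eqref{eq:static}, we can choose $\alpha$ such that $\|\xi-\clip(a,b)\|\le\eta^2$.

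Insert \eqref{eq:dist} in \eqref{eq:abq}. Use (R1)--(R3), together with $\sum_{t_k\le t}\mathrm e^{-(t-t_k)}\le K$ and $\|T\xi\|\le K\|\xi\|_*$. This gives
\[
|a-\bar a|\le K\eta^2(1+\|\xi\|)\quad\text{everywhere},\qquad
|b-\bar b|\le K(1+\|\xi\|_*)\quad\text{on }\mathcal A .
\]
On $\mathcal A$ we use the Lipschitz property of $\clip$. Outside $\mathcal A$ we use $|\clip(a,b)|\le|a|$ and $\bar a=\bar\xi=0$. Together,
\[
|\xi-\bar\xi|\le K\eta^2(1+\|\xi\|)+K(1+\|\xi\|_*)\mathbf 1_{\mathcal A}.
\]
For small $\eta$, this and \eqref{eq:ideal} imply first $\|\xi\|\le K(\eta^{-1}+\|\xi\|_*)$, and then $\|\xi-\bar\xi\|_*\le K\eta(1+\|\xi\|_*)$. Since $\|\bar\xi\|_*\le K$, it follows that
\[
\|\xi\|_*\le K,\qquad \|\xi\|\le K/\eta,\qquad\|\xi-\bar\xi\|_*\le K\eta .
\]
Finally, $\|H^{-1}-L\|_1=O(\eta^2)$ by (R1), so
\[
\|q-Lp\|\le\|H^{-1}-L\|_1\|\xi\|+K\|\xi-\bar\xi\|_*+\|L\bar\xi-Lp\|\le K\eta .
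\]
Choosing $K\eta\le\varepsilon/3$ and using Step 1 proves (b).
\end{proof}

\section{Step response analysis}\label{sec:step}
In this section the loop starts at rest, and the LTI controller tracks steps.

\begin{assumption}\label{as:I}
$T(0)=1$ for every $G\in\cP$.
\end{assumption}

For a single minimal plant without a zero at the origin, Assumptions~\ref{as:C} and~\ref{as:I} can always be met: stabilize $G/s$ and include the integrator in $C$.

\subsection{Attainable step responses}
A \emph{specification} assigns to each $G\in\cP$ a continuous function $y_G^*$ on $[0,\infty)$, with $y_G^*(0)=0$ and $y_G^*(\infty)=1$. It is required to depend continuously on $G$ in the supremum norm.

\begin{theorem}\label{th:step}
Let Assumptions~\ref{as:C} and~\ref{as:I} hold, and suppose that no $G\in\cP$ has a zero on the imaginary axis. For every specification and every $\kappa\in(0,1]$, the following are equivalent.
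\begin{enumerate}[(a)]
\item For each $G$, the transform $\hat y_G^*$ vanishes at the zeros of $G$ in the open right half-plane, counting multiplicity.
\item For each $\varepsilon>0$, there is one controller \eqref{eq:fhigs}, \eqref{eq:template}, with the stability properties of Theorem~\ref{th:main}(a), whose unit step responses satisfy $\|y_G-y_G^*\|\le\varepsilon$ for all $G\in\cP$.
\item For each $G$ separately, $y_G^*$ is a uniform limit of responses of $G$ to bounded open-loop inputs.
\end{enumerate}
\end{theorem}

\begin{proof}
ISS gives (b)$\Rightarrow$(c). If $u$ and $y$ are bounded, then $\hat y=G\hat u$ in the open right half-plane, with $\hat u$ analytic there. So $\hat y$ vanishes at the zeros of $G$. This property survives uniform limits, which gives (c)$\Rightarrow$(a).

Assume (a), and first fix $G$. Let $\mathcal C_0$ be the space of continuous functions on $[0,\infty)$ that vanish at $0$ and $\infty$. Then $w_G=y_G^*-y_G^0$ lies in $\mathcal C_0$. The zeros of $Y_G$ in the closed right half-plane are those of $G$, and $\hat w_G$ vanishes at them. Let $Z$ be the monic polynomial with these roots.

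If $w\in\mathcal C_0$ is complex-valued, $\operatorname{Re}z>0$ and $\hat w(z)=0$, then $\hat w/(s-z)$ is the transform of
\[
-\int_t^\infty \mathrm e^{z(t-\theta)}w(\theta)\,d\theta\ \in\ \mathcal C_0 .
\]
By repetition, $\hat w_G/Z$ is the transform of a real element of $\mathcal C_0$. For a sufficiently large fixed $j$ and any $\nu>0$, the filter $ZY_G^{-1}(1+\nu s)^{-j}$ is stable and proper. Applying it to this element gives $q\in\mathcal C_0$ with $Y_Gq=(1+\nu s)^{-j}w_G$. The latter tends uniformly to $w_G$ as $\nu\downarrow0$. After a cutoff, we obtain a continuous $q$ with compact support in $(0,\infty)$ and $\|Y_Gq-w_G\|<\varepsilon/2$.

The same $q$ works in a neighborhood of $G$. By compactness and convexity, there are finitely many such $q_i$, supported in a common interval $(0,\tau)$, and a continuous partition of unity $(\pi_i)$ on $\cP$, with
\begin{equation}\label{eq:patch}
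\Big\|Y_G\sum_i\pi_i(G)q_i-w_G\Big\|<\varepsilon/2\qquad(G\in\cP).
\end{equation}

We now show that the breakpoint at $t=0$ identifies the plant. The signal $f_G=Ue_G^0$ has the strictly proper transform $US/s$, of order at most some $n_0$ independent of $G$. Put $m=2n_0$. Then $f_G\in\mathcal F_{m,\tau}$ with uniformly bounded norm, and its jump vector $J(G)$ is nonzero and continuous in $G$.

Suppose that $J(G)=\lambda J(G')$. The function $f_G-\lambda f_{G'}$ solves a linear differential equation of order at most $m$ with zero initial data, so it vanishes. Hence $S_G=\lambda S_{G'}$. Letting $s\to\infty$ gives $\lambda=1$, and then $G=G'$.

It follows that $\pm J(G)/|J(G)|\mapsto\pm\pi_i(G)/|J(G)|$ is a well-defined continuous function on a compact subset of the sphere. Extend it by Tietze's theorem, take the odd part, and extend homogeneously to $\R^m$. The resulting function $\Pi_i$ satisfies $\Pi_i(J(G))=\pi_i(G)$. Apply Theorem~\ref{th:main} to $Q(t,J)=\sum_iq_i(t)\Pi_i(J)$ with a sufficiently small tolerance. Then \eqref{eq:q} and \eqref{eq:patch} give (b).
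\end{proof}

Of the two constraints in \eqref{eq:limits}, only the second survives. For minimum-phase plants, every specification can be approximated.

\begin{remark}
The loop need not be quiet when the step arrives. Let $r$ be a step of height $\Delta$ at any time $t_1\ge0$, plus a signal $w\in C^{m+2}(\R)$ that vanishes for $t\le0$ and has $\|w\|_{\mathcal F}<\infty$. The signal $w$ does not affect the jump vector. The same construction therefore gives
\[
\|y-\Delta\,y_G^*(\cdot-t_1)-Tw\|\le\varepsilon\big(|\Delta|+\|w\|_{\mathcal F}\big),
\]
with $y_G^*$ extended by zero. Up to this error, smooth signals are treated as in the LTI loop.
\end{remark}

\subsection{Exact removal of overshoot with fixed-order filters}
Theorem~\ref{th:step} is approximate and does not bound the filter orders. For overshoot, both drawbacks can be removed. Choose $\mu>0$ so small that all LTI closed-loop poles have real part below $-3\mu$, and the LTI step errors satisfy
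\begin{equation}\label{eq:mu}
\mu\int_0^\infty \mathrm e^{\mu t}|e_G^0(t)|\,dt\le\tfrac12\qquad(G\in\cP).
\end{equation}
For $M,g,\epsilon>0$, take $\alpha=1/\epsilon$ and
\begin{equation}\label{eq:low}
F_1=(s+\mu)\Big(\frac{1+M\epsilon s}{(1+\epsilon s)^2}-\frac{g\epsilon s}{(1+\epsilon s)^4}\Big),\qquad
F_2=(s+\mu)\frac{1+M\epsilon s}{(1+\epsilon s)^3},\qquad F_3=\frac C{F_2}.
\end{equation}
A \emph{staircase with dwell time $\tau$} is a reference $r=\sum_k\Delta_k\mathbf 1_{[t_k,\infty)}$, with $t_1\ge0$, $t_{k+1}-t_k\ge\tau$ and $\Delta_k\ne0$. Write $\beta_\nu(t)=\sum_{t_k\le t}|\Delta_k|\mathrm e^{-\nu(t-t_k)}$.

\begin{theorem}\label{th:low}
For every $\kappa\in(0,1]$ there are $M,g>0$, depending only on $\kappa$, with the following property. Let Assumptions~\ref{as:C} and~\ref{as:I} hold, choose $\mu$ as above, and let $\tau>0$. There is a constant $K$ such that, for all sufficiently small $\epsilon$ and all $G\in\cP$:
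\begin{enumerate}[(a)]
\item the controller \eqref{eq:fhigs}, \eqref{eq:low} has the stability properties of Theorem~\ref{th:main}(a);
\item for every staircase with dwell time $\tau$, the response from rest satisfies
\[
\Big|y(t)-\Big(\frac{\mu T}{s+\mu}\,r\Big)(t)\Big|\le K\sqrt\epsilon\,\beta_\mu(t)\qquad(t\ge0);
\]
\item if this staircase is nondecreasing, then $\frac14\beta_\mu\le r-y\le2\beta_\mu$. In particular, the unit step response tends to $1$ and stays strictly below it.
\end{enumerate}
\end{theorem}

The proof is given in the appendix. The projection adds a pulse of area close to $-\Delta_k$ at each step. After $F_3$, this pulse has the effect of a reference prefilter, although the controller measures only the error. Since $\tau$ is arbitrary, successive transients may overlap.

\begin{remark}
The noise gain is finite for each design, but it may be large. For \eqref{eq:low}, the relations \eqref{eq:loop} and \eqref{eq:abound} bound the gain from bounded sensor noise to $y$ by $O(1/\epsilon)$. For Theorems~\ref{th:main} and~\ref{th:step} we give no rate. Their controllers distinguish plants by the first derivatives of the response, so the accuracy applies to the specified set $\cP$ and need not extend to unmodeled high-frequency dynamics.
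\end{remark}

\subsection{Comparison with the describing function}
Let $e$ be a sinusoid at a frequency $\omega$ where $C$ has neither a pole nor a zero. By \eqref{eq:comp}, the open-loop element has a unique periodic response. The sector gives $|x_h-(1-\kappa/2)v_2|\le(\kappa/2)|v_2|$. Bessel's inequality then shows that the first-order describing function $\mathcal D$ of the controller satisfies
\[
\Big|\frac{\mathcal D(\omega)}{C(j\omega)}-\Big(1-\frac\kappa2\Big)\Big|\le\frac\kappa2 .
\]
Its phase differs from that of $C$ by at most $\arcsin(\kappa/(2-\kappa))$, and $\kappa$ may be arbitrarily small. No fixed amount of phase lead is therefore needed to overcome the overshoot limitation. Moreover, incrementally stable FHIGS loops with almost the same describing function can have entirely different step responses.

\section{Examples}\label{sec:ex}
\subsection{Plants with a real unstable pole}
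The plant $G=1/(20s^2-5000)$ simulated in \cite{Chu} has no zeros. Fix a controller satisfying both assumptions, and a compact neighborhood of the two coefficients on which it is stabilizing. By Theorem~\ref{th:step}, one FHIGS controller makes all these plants follow any given continuous curve from $0$ to $1$, to any accuracy.

Next, consider
\[
G=\frac{z-s}{(s-p)(s+1)},\qquad 0<p<z .
\]
Subtracting the identities in \eqref{eq:limits} gives $\int_0^\infty(\mathrm e^{-pt}-\mathrm e^{-zt})(y(t)-1)\,dt=1/z$. This yields the classical lower bound $p/(z-p)$ on the overshoot under LTI error feedback \cite{Seron}. For $z=1.1p$, the bound is $1000\%$. Theorem~\ref{th:low} gives zero overshoot for every such pair $p,z$, with an incrementally stable loop when $\kappa$ is small.

\subsection{A non-minimum-phase plant with uncertain gain}
Let $G_k=k(1-s)/(1+s)^2$, with $k\in[1,2]$. The controller $C=1/(4s)$ gives the Hurwitz characteristic polynomials $s^3+2s^2+(1-k/4)s+k/4$, so both assumptions hold. Prescribe the same response for all $k$:
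\[
\hat y^*(s)=\frac{1-s}{s(1+s)^2}.
\]
By Theorem~\ref{th:step}, one FHIGS controller makes $\max_k\|y_k-y^*\|$ arbitrarily small.

Now take any stabilizing LTI controller with two degrees of freedom, written with stable factors as $Vu=U_rr-Uy$. Then $\hat y_k=G_kU_r/(s(V+G_kU))$. Since $G_k(1)=0$ and $V(1)\ne0$, we have $\hat y_2'(1)=2\hat y_1'(1)$. The functional $y\mapsto\hat y'(1)$ has norm $\int_0^\infty t\mathrm e^{-t}dt=1$, and it equals $-1/4$ at $y^*$. Therefore
\[
\|y_2-y^*\|+2\|y_1-y^*\|\ge\tfrac14 .
\]
Every such controller has a worst-case error of at least $1/12$, whatever its order and even though it measures $r$ and $y$ separately.

\section{Conclusion}\label{sec:con}
We determined which step responses one FHIGS can approximate in a unity feedback loop. For a compact set of plants without imaginary zeros that share a stabilizing, step-tracking LTI controller, these are exactly the responses that open-loop control can approximate for each plant separately. Filters of fixed order suffice to remove overshoot exactly. Both results are compatible with incremental stability and with an arbitrarily narrow sector. The best attainable response under a prescribed bound on the noise gain or the filter order remains open.

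\begin{thebibliography}{99}
\bibitem{Seron} M. M. Seron, J. H. Braslavsky, and G. C. Goodwin, \emph{Fundamental Limitations in Filtering and Control}. Springer, 1997.
\bibitem{Deenen} D. A. Deenen \emph{et al.}, ``Projection-based integrators for improved motion control: Formalization, well-posedness and stability of hybrid integrator-gain systems,'' \emph{Automatica}, vol.~133, 2021.
\bibitem{Beker} O. Beker, C. V. Hollot, and Y. Chait, ``Plant with integrator: An example of reset control overcoming limitations of linear feedback,'' \emph{IEEE Trans. Autom. Control}, vol.~46, 2001.
\bibitem{Zhao} G. Zhao, D. Ne\v si\'c, Y. Tan, and C. Hua, ``Overcoming overshoot performance limitations of linear systems with reset control,'' \emph{Automatica}, vol.~101, 2019.
\bibitem{Hunnekens} B. Hunnekens, N. van de Wouw, and D. Ne\v si\'c, ``Overcoming a fundamental time-domain performance limitation by nonlinear control,'' \emph{Automatica}, vol.~67, 2016.
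\bibitem{Remedy} S. van den Eijnden, M. Heertjes, W. Heemels, and H. Nijmeijer, ``Hybrid integrator-gain systems: A remedy for overshoot limitations in linear control?'' \emph{IEEE Control Syst. Lett.}, vol.~4, 2020.
\bibitem{Dinther} D. van Dinther \emph{et al.}, ``Overcoming performance limitations of linear control with hybrid integrator-gain systems,'' \emph{IFAC-PapersOnLine}, vol.~54, 2021.
\bibitem{Darbha} S. Darbha and S. P. Bhattacharyya, ``On the synthesis of controllers for a nonovershooting step response,'' \emph{IEEE Trans. Autom. Control}, vol.~48, 2003.
\bibitem{Miller} D. E. Miller, ``Near optimal LQR performance for a compact set of plants,'' \emph{IEEE Trans. Autom. Control}, vol.~51, 2006.
\bibitem{Chu} H. Chu, S. van den Eijnden, M. Heertjes, and W. Heemels, ``Filtering in projection-based integrators for improved phase characteristics,'' arXiv:2408.17140, 2024.
\bibitem{Appeltant} L. Appeltant \emph{et al.}, ``Information processing using a single dynamical node as complex system,'' \emph{Nature Commun.}, vol.~2, 2011.
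\bibitem{Stelzer} F. Stelzer, A. R\"ohm, R. Vicente, I. Fischer, and S. Yanchuk, ``Deep neural networks using a single neuron: Folded-in-time architecture using feedback-modulated delay loops,'' arXiv:2011.10115, 2020.
\bibitem{Alberti} G. Alberti, ``A Lusin type theorem for gradients,'' \emph{J. Funct. Anal.}, vol.~100, 1991.
\bibitem{Cybenko} G. Cybenko, ``Approximation by superpositions of a sigmoidal function,'' \emph{Math. Control Signals Systems}, vol.~2, 1989.
\bibitem{KP} M. A. Krasnosel'skii and A. V. Pokrovskii, \emph{Systems with Hysteresis}. Springer, 1989.
\bibitem{SmallGain} S. van den Eijnden, M. Heertjes, H. Nijmeijer, and W. Heemels, ``A small-gain approach to incremental input-to-state stability analysis of hybrid integrator-gain systems,'' \emph{IEEE Control Syst. Lett.}, vol.~7, 2023.
\bibitem{Moreau} J. J. Moreau, ``Evolution problem associated with a moving convex set in a Hilbert space,'' \emph{J. Differential Equations}, vol.~26, 1977.
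\end{thebibliography}

\appendix

\subsection{Proof of Lemma~\ref{lem:comp}}
The substitution $\zeta=\mathrm e^{\alpha t}\xi-\alpha\int_0^t\mathrm e^{\alpha\theta}a(\theta)\,d\theta$ turns \eqref{eq:xi} into $-\dot\zeta\in\mathcal N_{E(t)}(\zeta)$. Here $E(t)$ is a nonempty closed interval with locally absolutely continuous endpoints. Such an inclusion has a unique locally absolutely continuous solution from each point of $E(0)$ \cite{Moreau}.

Take two solutions, with $\Delta\xi=\xi-\xi'$. Whenever $\Delta\xi>|\Delta b|$, the point $\xi$ lies above the lower endpoint of $I(b)$, and $\xi'$ lies below the upper endpoint of $I(b')$. At almost all such times, $\dot\xi\le\alpha(a-\xi)$ and $\dot\xi'\ge\alpha(a'-\xi')$. Hence
\[
\tfrac d{dt}\Delta\xi\le-\alpha\Delta\xi+\alpha|\Delta a| .
\]
Integrate from the last time at which $\Delta\xi\le|\Delta b|$, or from $0$ if there is none. Exchanging the solutions completes the proof of \eqref{eq:comp}. Comparison with $(\xi',a',b')=(0,0,b)$ gives \eqref{eq:abound}.

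For \eqref{eq:static}, extend $a,b,\xi$ by zero to negative times, and fix $t$. The constant $\clip(a(t),b(t))$ solves \eqref{eq:xi} for the constant inputs $a(t),b(t)$. Apply \eqref{eq:comp} with an initial time tending to $-\infty$. The supremum is at most $L_b/\alpha$, and the integral term is at most $L_a/\alpha$. \qed

\subsection{Proof of Lemma~\ref{lem:dense}}
By the Hahn--Banach and Riesz theorems, it suffices to show that an odd finite signed measure $\nu$ on the sphere is zero if it annihilates all the given functions. Fix $\ell_2\ne0$. Let $\nu'$ be the image of the measure $\ell_2\nu$, restricted to $\{\ell_2\ne0\}$, under $J\mapsto J/\ell_2(J)$. By \eqref{eq:clip},
\[
\int\clip(\ell_1(x),1)\,\nu'(dx)=0\qquad\text{for every }\ell_1 .
\]
Take $\ell_1=\lambda(\ell-c\ell_2)$ and let $\lambda\to\infty$. This gives $\nu'\{\ell>c\}=0$ for every linear form $\ell$ and every $c\in\R$. All one-dimensional projections of $\nu'$ therefore vanish. So does its Fourier transform, and $\nu'=0$.

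The measure $\ell_2\nu$ is even, and the map above identifies only antipodal points. Hence $\ell_2\nu=0$. Since $\ell_2$ was arbitrary, $\nu=0$. \qed

\subsection{Proof of Theorem~\ref{th:low}}
Define
\[
H_0(s)=\frac{1+Ms}{(1+s)^3},\qquad\Gamma(s)=\frac{-g}{(1+Ms)(1+s)} .
\]
Then \eqref{eq:low} has the form \eqref{eq:template}, with $F_2=(s+\mu)H_0(\epsilon s)$ and $\Psi=\epsilon s\,\Gamma(\epsilon s)$. For fixed $M$ and $g$, we have $\|\Psi T\|_1\le\epsilon g\|sT\|_1=O(\epsilon)$ uniformly on $\cP$. Lemma~\ref{lem:stab} gives (a).

\emph{Step 1: a pulse of area $-1$.} The impulse responses of $H_0$ and $s\Gamma H_0$ are
\[
h(t)=\big(Mt-\tfrac12(M-1)t^2\big)\mathrm e^{-t},\qquad
a_*(t)=-g\big(\tfrac12t^2-\tfrac16t^3\big)\mathrm e^{-t}.
\]
Let $\pi$ solve \eqref{eq:xi} with $\alpha=1$, $a=a_*$ and $b=-\kappa h$. Then $|\pi|\le\kappa|h|$. By \eqref{eq:comp} and dominated convergence, $\int_0^\infty\pi$ is continuous in $g$. It is zero for $g=0$.

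For $M>3$, the function $h$ changes sign at $t_*=2M/(M-1)\in(2,3)$. Thus $a_*$ and $-\kappa h$ have the same sign except on $[t_*,3]$. On a compact interval where neither vanishes, and for large $g$, the drift carries $\pi$ to the endpoint of $I(-\kappa h)$ towards which $a_*$ points. This takes time $O(1/g)$, and $\pi$ then stays at that endpoint. As $g\to\infty$, we get $\pi\to0$ on $(t_*,3)$ and $\pi\to-\kappa h$ almost everywhere else. Since $\int_0^\infty h=1$,
\[
\lim_{g\to\infty}\int_0^\infty\pi=-\kappa\Big(1-\int_{t_*}^3h\Big).
\]
As $M\to\infty$, we have $M^{-1}\int_{t_*}^3h\to\int_2^3(t-t^2/2)\mathrm e^{-t}dt<0$. Fix $M$ so that the displayed limit is below $-1$. By continuity, there is a $g$ with $\int_0^\infty\pi=-1$.

\emph{Step 2: the loop reproduces the pulses.} Write $x_\epsilon(t)=\epsilon^{-1}x(t/\epsilon)$, extended by zero, and set $\bar\xi=\sum_k\Delta_k\pi_\epsilon(\cdot-t_k)$. Put
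\[
\beta=\beta_{2\mu},\qquad\langle x\rangle(t)=\int_0^t\mathrm e^{-3\mu(t-\theta)}|x(\theta)|\,d\theta .
\]
For a measure, $\langle\cdot\rangle$ is defined using its total variation. Below, $K$ is independent of $\epsilon$, $G$, the staircase and the time horizon.

We use that $\beta(\theta)\le \mathrm e^{2\mu(t-\theta)}\beta(t)$ for $\theta\le t$, so that $\langle\beta\rangle\le\beta/\mu$. Also, suppose that the impulse response of a filter has total variation at most $K$ with weight $\mathrm e^{3\mu t}$. Then the filter preserves the bounds $|x|\le\beta$ and $\langle x\rangle\le\beta$, up to the factor $K$.

All signals vanish before $t_1$. On a finite horizon beyond $t_1$, the number $X=\sup_{t\ge t_1}\langle\xi\rangle/\beta$ is finite. By \eqref{eq:loop},
\[
v_2=\sum_k\Delta_kh_\epsilon(\cdot-t_k)+v,\qquad v=H_0(\epsilon s)R\,\dot r-T\xi,\qquad R=\frac{(s+\mu)S}s-1,
\]
where $\dot r=\sum_k\Delta_k\delta_{t_k}$. Both $R$ and $T$ are strictly proper, with poles uniformly to the left of $-3\mu$. Since $\Psi v=\epsilon\,\Gamma(\epsilon s)\big(H_0(\epsilon s)\,sR\,\dot r-sT\xi\big)$, we obtain
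\begin{equation}\label{eq:slow}
|v|+|\Psi v|\le K(1+X)\beta,\qquad\langle\Psi v\rangle\le K\epsilon(1+X)\beta .
\end{equation}

The pulses $h_\epsilon$, $(a_*)_\epsilon$, $\pi_\epsilon$, and the convolution of $|(a_*)_\epsilon|$ with $\alpha\mathrm e^{-\alpha t}$, are all bounded by $K\epsilon^{-1}\mathrm e^{-t/(2\epsilon)}$. For small $\epsilon$ and $t\ge\sqrt\epsilon$, they are therefore bounded by $\epsilon\,\mathrm e^{-2\mu t}$. Take $\sqrt\epsilon<\tau$, and let $\mathcal W$ be the union of the windows $[t_k,t_k+\sqrt\epsilon]$.

On the $k$th window, compare $\xi$ with $\Delta_k\pi_\epsilon(\cdot-t_k)$. The latter solves \eqref{eq:xi} for the $k$th input pulses alone. The inputs differ by $O((1+X)\beta)$, and so do the initial values, because $|\xi(t_k)|\le\kappa|v_2(t_k)|$. Hence \eqref{eq:comp} gives $|\xi-\bar\xi|\le K(1+X)\beta$ on $\mathcal W$. The dwell time gives $\langle\beta\mathbf 1_{\mathcal W}\rangle\le K\sqrt\epsilon\,\beta$.

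Outside $\mathcal W$, \eqref{eq:abound} gives $|\xi-\bar\xi|\le2\epsilon\beta+(1+\epsilon s)^{-1}|\Psi v|$. Combining the two regions with \eqref{eq:slow},
\[
\langle\xi-\bar\xi\rangle\le K\sqrt\epsilon\,(1+X)\beta .
\]
As $\langle\bar\xi\rangle\le K\beta$, this yields $X\le K$ for small $\epsilon$. Thus
\begin{equation}\label{eq:pulse}
\langle\xi-\bar\xi\rangle\le K\sqrt\epsilon\,\beta\qquad\text{on }[0,\infty).
\end{equation}

\emph{Step 3: the output.} Let $k^0$ and $k^\epsilon$ be the impulse responses of $T/(s+\mu)$ and $T/F_2$. Since $T$ has relative degree at least two, $k^0$ and its first derivative vanish at zero. Moreover, $k^0$ and its first two derivatives are $O(\mathrm e^{-\mu t})$. The function $1/H_0(s)-1$ equals $s(1+s)$ times a stable proper filter. Therefore $k^\epsilon-k^0=O(\epsilon\,\mathrm e^{-\mu t})$. Using $\int\pi=-1$ and the exponential bound on $\pi$, we get
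\[
k^\epsilon*\bar\xi=-\sum_k\Delta_k\,k^0(\cdot-t_k)+O(\epsilon\beta_\mu).
\]
The identity $\frac1{s+\mu}=\big(1+\frac{2\mu}{s+\mu}\big)\frac1{s+3\mu}$ and \eqref{eq:pulse} give $|k^\epsilon*(\xi-\bar\xi)|\le K\sqrt\epsilon\,\beta_\mu$. By \eqref{eq:loop},
\[
y=Tr-\frac{sT}{s+\mu}\,r+O(\sqrt\epsilon\,\beta_\mu),
\]
which is (b).

Finally, the unit step error of $\mu T/(s+\mu)$ has the transform $(1+\mu S/s)/(s+\mu)$. It therefore equals
\[
\mathrm e^{-\mu t}\Big(1+\mu\int_0^t\mathrm e^{\mu\theta}e_G^0(\theta)\,d\theta\Big).
\]
By \eqref{eq:mu}, this lies between $\frac12\mathrm e^{-\mu t}$ and $\frac32\mathrm e^{-\mu t}$. Summing over the positive steps and taking $K\sqrt\epsilon\le1/4$ in (b) proves (c). \qed

\end{document}
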